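# One Layer or Exponentially Many: A Worst-Case Threshold for Learning a Graph Shared by Unlabeled Ising Ferromagnets with Bounded Susceptibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic graphical models often come in several layers that share a graph. When the vertices carry common labels, the samples of all layers can be pooled. This paper determines what sharing is worth, in the worst case, when the labels are missing. Each layer provides $n$ samples from a randomly relabeled copy of one zero-field ferromagnetic Ising model on $p$ vertices. The model has known coupling $\lambda$, degree at most $d\ge3$, and bounded susceptibility. In the tree-uniqueness regime, this covers every graph of degree at most $d$. The goal is to recover the graph up to isomorphism and $\varepsilon p$ edge errors, for a small fixed $\varepsilon$. Let $n^*=\log p/(\lambda\tanh\lambda-\log\cosh\lambda)$. If $n\ge n^*+C\sqrt{\log p}$, one layer suffices. If $n\le n^*-C\sqrt{\log p}$, then $e^{\Omega(p)}$ layers are necessary, and this order is tight when $n^*-n=O(\sqrt{\log p})$. In contrast, planar graphs in the same class can be learned from polynomially many layers with a constant number of samples each.

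## 1 INTRODUCTION

Probabilistic graphical models (PGMs) use a graph to describe how random variables depend on one another. Often a system is observed through several layers, such as different subjects, laboratories or modalities, and the object of interest is the graph that the layers share.

The obvious method is to learn every layer separately and then compare the results. Varıcı, Sihag and Tajer (2021) asked whether this can be avoided. They proposed learning the shared subgraph of two Ising models directly, assuming that the vertices are labeled consistently. That assumption can fail. Molecular graphs, one of their motivating examples, have no common vertex numbering, and neither do the unnamed compounds measured in untargeted metabolomics (Han et al., 2023). This paper asks their question without labels: *can many layers reveal a shared graph when each layer has too few samples to be learned alone?*

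For a single Ising model of bounded degree and fixed coupling, order $\log p$ samples are necessary and sufficient (Santhanam and Wainwright, 2012; Bresler, 2015; Klivans and Meka, 2017). Joint learning of labeled models is studied in (Guo et al., 2011; Danaher et al., 2014; Sihag and Tajer, 2019). If labeled layers have the same graph, pooling shows that $O(\log p)$ layers with one sample each are enough.

Existing results on unlabeled data suggest that sharing should still help. Two Gaussian datasets can be aligned from too few samples to estimate their covariance (Han et al., 2023). The correlation needed to align Gaussian random graphs decreases with their number (Vassaux and Massoulié, 2025; Even and Ganassali, 2025; Ameen and Hajek, 2026). Recovery of a network from unlabeled noisy copies is considered in (Josephs et al., 2021).

A related problem is multi-reference alignment, in which a signal is observed under unknown cyclic shifts. For Gaussian signals, Romanov et al. (2021) locate a sharp noise threshold beyond which the shifts become costly, and they prove a polynomial lower bound in part of that range. Worst-case signals are much harder in the high-noise limit (Bandeira et al., 2020). Exponential lower bounds are also known for reconstructing a graph from unlabeled random subgraphs (McGregor and Sengupta, 2022).

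In contrast to these studies, we locate a threshold at which the number of observations jumps from one to exponential. We consider zero-field ferromagnets with a known uniform coupling, bounded degree and bounded susceptibility, and we allow $\varepsilon p$ edge errors for a small fixed $\varepsilon$.

- In the worst case over this class, the number of layers needed jumps from $1$ to $e^{\Theta(p)}$ within a window of $O(\sqrt{\log p})$ samples around an explicit value $n^*$ (Theorem 1). Thus, with subexponentially many layers, learning each layer separately has the optimal leading constant, even when the layers share their entire graph.
- For a connected graph on at most $q$ vertices, with all other vertices isolated, the jump is from $1$ to $e^{\Omega(q)}$. To first order it occurs at the same $n^*$, however slowly $q$ grows (Theorem 2).
- For planar graphs in the class, and more generally hyperfinite ones, a constant number of samples per layer and polynomially many layers suffice (Theorem 3).

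To our knowledge, no such one-to-exponential threshold was known for graphical models. The main work is the lower bound, which holds at every $\lambda>0$ with graphs of degree three.

## 2 GRAPHICAL MODELS

Let $G=(V,E)$ be a graph on $V=\{1,\dots,p\}$, and let $\mathcal N(u)$ be the set of neighbors of $u$.

**Ising model:** For a fixed and known $\lambda>0$, the model on $G$ is

$$\mu_G(x)=\frac1{Z_G}\exp\Big(\lambda\sum_{(u,v)\in E}x_ux_v\Big),\qquad x\in\{-1,1\}^V. \tag{1}$$

Write $\rho_{uv}=\mathbb E[X_uX_v]$. The *susceptibility* of $G$ is $\max_u\sum_v\rho_{uv}$. Logarithms are natural, and

$$t=\tanh\lambda,\qquad I=\lambda t-\log\cosh\lambda,\qquad n^*=\frac{\log p}{I}. \tag{2}$$

The constant $I$ is the mutual information between the ends of an isolated edge.

**Definition 1 ($\mathcal I_p(d,\chi)$ class).** The class $\mathcal I_p(d,\chi)$ consists of the graphs on $V$ with maximum degree at most $d$ and susceptibility at most $\chi$. Its subclass $\mathcal I_{p,q}(d,\chi)$ consists of the graphs whose edges form a connected graph on at most $q$ vertices.

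Besides the FKG inequality, we use four published facts about (1).

- **(F1)** Correlations are nonnegative and nondecreasing in every coupling (Griffiths' inequalities). In particular, $\rho_{uv}\ge t$ on every edge.
- **(F2)** $\rho_{uv}$ is at most the sum of $t^{\text{length}}$ over the self-avoiding paths from $u$ to $v$ (Fisher, 1967).
- **(F3)** $\mathbb E[X_{v_1}\cdots X_{v_{2k}}]$ is at most the sum, over all pairings of $v_1,\dots,v_{2k}$, of the product of the paired correlations (Newman, 1975).
- **(F4)** There is $C_{\rm LS}=C_{\rm LS}(\lambda,d,\chi)$ such that, for all $p$, all $G\in\mathcal I_p(d,\chi)$ and all real functions $\varphi$,
$$\operatorname{Ent}_{\mu_G}(\varphi^2)\le C_{\rm LS}\sum_v\mathbb E\big(\varphi(X)-\varphi(X^{(v)})\big)^2,$$
where $X^{(v)}$ is $X$ with spin $v$ flipped. This follows from Bauerschmidt and Dagallier (2024), whose bound involves the susceptibilities at weaker couplings. These are at most $\chi$ by (F1).

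In the tree-uniqueness regime $(d-1)t<1$, (F2) bounds the susceptibility by $1+dt/(1-(d-1)t)$. In that regime, $\mathcal I_p(d,\chi)$ with $\chi$ a large constant is the class of *all* graphs of degree at most $d$.

## 3 OBJECTIVES AND METRICS

**Graph decoding.** A *layer* is generated by relabeling $G$ with a uniformly random permutation and drawing $n$ independent samples from the relabeled model. The permutation is common to the samples of that layer and is not revealed. Denote the law of a layer by $P_G$. Different layers are independent. The layers thus share all their edges, which is the most favorable case for joint learning. Remark 1 treats exclusive edges.

**Definition 2 (Graph Decoder).** A graph decoder maps $K$ layers to a graph $\hat G$ on $V$. No limit is placed on its running time.

**Performance metrics.** Only the isomorphism type of $G$ can be identified. Let $\operatorname{dist}(G,G')$ be the minimum of $|E\,\Delta\,E'|$ over all relabelings of $G'$. For a class $\mathcal A$, define $\mathsf K(\mathcal A,n,r)$ as the least $K$ for which some decoder satisfies

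$$\min_{G\in\mathcal A}\ \mathbb P\big(\operatorname{dist}(\hat G,G)\le r\big)\ge\tfrac23. \tag{3}$$

If there is no such $K$, set $\mathsf K=\infty$.

## 4 STRUCTURE LEARNING

We first describe a decoder that uses one layer. It prunes pairs by their correlation, as in (Varıcı et al., 2021), and then tests conditional independence among the survivors, as in (Bresler et al., 2013). Its role is to match the lower bound.

### 4.1 Correlation-based Pruning

Fix $\theta>0$, and let $\hat\rho_{uv}$ be the empirical correlation over $n_1$ samples. Call $(u,v)$ a *candidate* if $\hat\rho_{uv}\ge t-\theta$. Let $\mathcal L(u)$ be the set of vertices forming a candidate with $u$.

**Lemma 1.** An edge fails to be a candidate with probability at most $e^{-n_1\theta^2/2}$. A pair with $\rho_{uv}\le\theta$ is a candidate with probability at most

$$\omega=\exp\big(-n_1(I-(1+\lambda)\theta)\big). \tag{4}$$

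For each $u$, at most $\chi/\theta$ vertices $v$ have $\rho_{uv}>\theta$.

*Proof.* The first claim follows from (F1) and Hoeffding's inequality. For the second, $\mathbb E e^{\lambda X_uX_v}=(1+t\rho_{uv})\cosh\lambda\le e^\theta\cosh\lambda$, and Markov's inequality gives (4). The third follows from the susceptibility bound. □

### 4.2 Test-guided Structure Learning

For $S\subseteq V\setminus\{u,v\}$, let $a_{\pm\pm}$ be the four probabilities $\mathbb P(X_u=\pm1,\ X_v=\pm1,\ X_S\equiv1)$. Set

$$\psi(u,v|S)=a_{++}a_{--}-a_{+-}a_{-+},\qquad \gamma=\frac{e^{4\lambda}-1}{(1+e^{2\lambda d})^{2d+4}}.$$

**Lemma 2.** If $(u,v)\in E$, then $\psi(u,v|S)\ge\gamma$ whenever $|S|\le d$. If $(u,v)\notin E$, then $\psi(u,v|\mathcal N(u))=0$.

*Proof.* With the edge $(u,v)$ deleted, FKG gives $a_{++}a_{--}/(a_{+-}a_{-+})\ge1$. Restoring the edge multiplies this ratio by $e^{4\lambda}$. Each of the four probabilities is at least $(1+e^{2\lambda d})^{-(d+2)}$, which proves the first claim. The second is the Markov property. □

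**Algorithm 1** (parameters $n_1,n_2,\theta,k$)

1. Form the graph of candidates from $n_1$ samples.
2. Set $\hat{\mathcal N}(u)=\emptyset$ if $|\mathcal L(u)|>\chi/\theta$, or if the component of $u$ in this graph has fewer than $k$ vertices.
3. For every other $u$, compute plug-in estimates $\hat\psi$ from $n_2$ fresh samples. Put $v\in\mathcal L(u)$ into $\hat{\mathcal N}(u)$ if $\hat\psi(u,v|S)\ge\gamma/2$ for all $S\subseteq\mathcal L(u)\setminus\{v\}$ with $|S|\le d$. If $|\hat{\mathcal N}(u)|>d$, reset it to $\emptyset$.
4. Return the pairs $(u,v)$ with $v\in\hat{\mathcal N}(u)$ and $u\in\hat{\mathcal N}(v)$.

### 4.3 Sample Complexity

In Theorems 1 and 2, the positive constants $\chi_0$, $\varepsilon_0$ and $c$ depend only on $\lambda$.

**Theorem 1 (One layer or exponentially many).** Fix $\lambda>0$, $d\ge3$, $\chi\ge\chi_0$ and $0<\varepsilon\le\varepsilon_0$. Write $\mathsf K=\mathsf K(\mathcal I_p(d,\chi),n,\varepsilon p)$. There is a constant $C$ such that the following hold for all sufficiently large $p$.

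(a) If $n\ge n^*+C\sqrt{\log p}$, then $\mathsf K=1$. Algorithm 1 achieves this in time $O(p^2\log p)$.

(b) If $n\le n^*-C\sqrt{\log p}$, then $\mathsf K\ge e^{cp}$.

(c) For every fixed $C_1$ there is $C_2$ such that $\mathsf K\le e^{C_2p}$ whenever $n\ge n^*-C_1\sqrt{\log p}$.

In particular, if $(d-1)\tanh\lambda<1$, these statements hold for the class of all graphs of degree at most $d$.

A smaller shared graph does not lower the threshold.

**Theorem 2 (Small shared graphs).** Fix $\lambda,d,\chi,\varepsilon$ as in Theorem 1, fix $\delta>0$, and let $q=q(p)\le p$ tend to infinity. For all sufficiently large $p$,

$$\mathsf K(\mathcal I_{p,q}(d,\chi),n,\varepsilon q)\ \begin{cases}=1,& n\ge(1+\delta)n^*,\\ \ge e^{cq},& n\le n^*-C\sqrt{\log p}.\end{cases}$$

A class of graphs is *hyperfinite* if, for every $\eta>0$, there is $k$ such that each member on $p$ vertices splits into components of size at most $k$ after deleting at most $\eta p$ edges. Planar graphs of bounded degree form such a class.

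**Theorem 3 (Hyperfinite shared graphs).** Fix $\lambda,d,\chi,\varepsilon>0$ and a hyperfinite class $\mathcal H$. There are constants $n_0$ and $k_0$ such that, for all sufficiently large $p$,

$$\mathsf K\big(\mathcal H\cap\mathcal I_p(d,\chi),\,n_0,\,\varepsilon p\big)\le p^{k_0}.$$

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

The idea of the lower bound is as follows. We build a core graph with $m$ pairs of *anchor* vertices and attach one leaf in each pair. The choice of anchors is a word in $\mathbb F_2^m$. Automorphisms of the core shift this word by the elements of a linear code whose dual has linear minimum distance. An unlabeled layer therefore carries information only through parities of $\Omega(m)$ leaf positions at once. Below $n^*$, the leaves are hidden among the isolated vertices, and each leaf in a parity attenuates it by a small constant factor.

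**Remark 1.** Suppose a fixed number $K$ of layers have different graphs in $\mathcal I_p(d,\chi)$. Above the window, with $C$ depending also on $K$, Algorithm 1 learns all of them within $\varepsilon p$ edges with probability at least $2/3$. A maximum common subgraph of the outputs is then within $K\varepsilon p$ edges of the optimal size, and it becomes a true common subgraph after at most $K\varepsilon p$ deletions. Theorem 1(b) shows that no decoder can do this below the window, for small $\varepsilon$.

**Remark 2.** The lower bounds apply a fortiori to exact recovery and to larger classes. Outside the uniqueness regime, one layer with $O_{\lambda,d}(\log p)$ samples still suffices for all graphs of degree at most $d$ (Klivans and Meka, 2017). For that larger class, our result locates the transition only up to a factor depending on $\lambda$ and $d$.

## 5 CONCLUSION

The problem of learning a graph shared by unlabeled Ising layers has been studied for ferromagnets of bounded degree and susceptibility. For approximate recovery in the worst case, subexponentially many layers lower the per-layer sample size by at most $O(\sqrt{\log p})$. For hyperfinite graphs, polynomially many layers reduce it to a constant. The sharp constants for exact recovery and for models with long-range order remain open. So does an upper bound on the number of layers for general graphs far below $n^*$.

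## A A Concentration Bound

**Lemma 3.** Let $\mathbf X$ consist of $n$ independent samples from a model of degree at most $d$ and susceptibility at most $\chi$. Suppose that

$$\sum_z\big(F(\mathbf x)-F(\mathbf x^{(z)})\big)_+^2\le\nu\qquad\text{for all }\mathbf x,$$

where $z$ ranges over all spins of all samples. There is $A=A(\lambda,d,\chi)$ such that, for $s,y\ge0$,

$$\mathbb E e^{s(F-\mathbb EF)}\le e^{A\nu s^2},\qquad \mathbb P(F\ge\mathbb EF+y)\le e^{-y^2/(4A\nu)}.$$

*Proof.* This is Herbst's argument. Inequality (F4) tensorizes over the samples with the same constant. One flip changes the probability of a configuration by a factor of at most $e^{2\lambda d}$. Hence the squares in (F4) may be replaced by squared positive parts at the cost of a factor $1+e^{2\lambda d}$.

For $\varphi=e^{sF/2}$, we have $(\varphi(\mathbf x)-\varphi(\mathbf x^{(z)}))_+\le\frac s2(F(\mathbf x)-F(\mathbf x^{(z)}))_+\,\varphi(\mathbf x)$. Therefore $\operatorname{Ent}(e^{sF})\le A\nu s^2\,\mathbb Ee^{sF}$. Equivalently, the derivative of $s^{-1}\log\mathbb Ee^{sF}$ is at most $A\nu$. Integration gives the first bound, and Markov's inequality gives the second. □

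## B Sample Complexity Analysis

### B.1 Learning from one layer

*Proof of Theorem 1(a).* Take

$$n_1=\lceil n^*+C'\sqrt{\log p}\rceil,\qquad n_2=\lceil\sqrt{\log p}\rceil,\qquad\theta=b/\sqrt{n_1},\qquad k=1.$$

Call $u$ *good* if the following three conditions hold:

- $\mathcal N(u)\subseteq\mathcal L(u)$;
- every $v\in\mathcal L(u)$ has $\rho_{uv}>\theta$;
- every probability estimated for $u$ in Step 3 is accurate to $\gamma/16$.

By Lemmas 1 and 2, a good vertex has $\hat{\mathcal N}(u)=\mathcal N(u)$.

Step 3 estimates only $(\log p)^{O(1)}$ probabilities for $u$. Each estimate fails with probability $e^{-\Omega(n_2)}$, conditionally on Step 1. Thus

$$\mathbb P(u\text{ is not good})\le de^{-b^2/2}+p\omega+o(1).$$

For fixed $b$, (4) gives $p\omega\to0$ once $C'$ is large. Every wrongly decided pair has an endpoint that is not good, and each vertex belongs to at most $2d$ such pairs. For large $b$, the expected number of errors is therefore at most $\varepsilon p/3$, and Markov's inequality gives (3). Computing the correlations dominates the running time. □

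*Proof of the upper bound in Theorem 2.* Take $n_1=\lceil(1+\delta/2)n^*\rceil$ and the same $n_2$. Choose a constant $\theta$ so small that $p\omega\le p^{-\delta/4}$, and put $k=\lceil4/\delta\rceil+2$. Let $H$ be the nontrivial component of $G$.

If $H$ has fewer than $k$ vertices, its vertices account for $O(1)$ errors. Otherwise, each $u\in H$ is good, and has all edges within distance $k$ retained as candidates, with probability $1-o(1)$. Such a vertex passes Step 2 and receives its correct neighborhood.

Now consider a tree of pairs in which all vertices but at most one are isolated in $G$. The products $X_uX_v$ along its edges are independent fair signs. So a tree of this kind with $j$ edges consists of candidates with probability at most $\omega^j$.

An isolated vertex passes Step 2 only if a candidate path through isolated vertices joins it to $H$, or if it lies in a candidate tree on $k$ isolated vertices. The expected number of such vertices is at most

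$$q\sum_{j\ge1}(p\omega)^j+k^kp(p\omega)^{k-1}=o(q).$$

The expected number of edge errors is therefore $o(q)$. □

### B.2 Learning from exponentially many layers

**Lemma 4.** There is $c_1=c_1(\lambda,d)>0$ such that any two graphs on $V$ of degree at most $d$ satisfy $\sum_x\sqrt{\mu_G(x)\mu_{G'}(x)}\le e^{-c_1|E\Delta E'|}$.

*Proof.* Interpolate the couplings linearly, and let $\phi(s)$, $s\in[0,1]$, be the log-partition function. The logarithm of the sum is $\phi(\frac12)-\frac12(\phi(0)+\phi(1))\le-\frac18\min\phi''$. Here $\phi''$ is the variance of $\sum_{(u,v)\in E\Delta E'}\pm\lambda X_uX_v$.

Greedily choose at least $|E\Delta E'|/(8d^2)$ of these edges forming an induced matching in $G\cup G'$. Given all other spins, the chosen pairs are independent, and the sum splits into a constant plus one function of each pair. Each function has coefficient $\pm\lambda$ on $X_uX_v$. Each state of a pair has probability at least $(1+e^{2\lambda d})^{-2}$. Thus every pair contributes at least a positive constant to the conditional variance. □

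*Proof of Theorem 1(c).* We may take $n=\lceil n^*-C_1\sqrt{\log p}\rceil$. Let $G,G'\in\mathcal I_p(d,\chi)$ have $\operatorname{dist}(G,G')>\varepsilon p$. Order them so that their Shannon entropies satisfy $\mathsf H(\mu_G)\le\mathsf H(\mu_{G'})$.

Choose a small constant $\varepsilon_1$ and then a large constant $b$, and put $\theta=b/\sqrt n$. A relabeled copy $G''$ of $G$ *fits* the data $\mathbf X$ if

1. all but at most $\varepsilon_1p$ of its edges have $\hat\rho_{uv}\ge t+\theta$, computed from all $n$ samples; and
2. $\log\mu_{G''}^{\otimes n}(\mathbf X)\ge-n(\mathsf H(\mu_G)+\varepsilon_1p)$.

Let $\mathcal E$ be the event that some copy fits. It is invariant under relabeling. We show that, uniformly over the pair,

$$P_G(\mathcal E)\ge e^{-C_3p},\qquad P_{G'}(\mathcal E)\le e^{-\Omega(pn^{1/4})}. \tag{5}$$

**Probability under $G$.** Let $P=\mu_G^{\otimes n}$. Let $Q$ be the same law at coupling $\lambda+s$, where $s=O(\theta)$ satisfies $\tanh(\lambda+s)=t+2\theta$. Then $dQ/dP\propto e^{sU}$, where $U$ is the sum of $X_uX_v$ over all edges and samples.

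By (F1) and Hoeffding's inequality, each edge violates condition 1 under $Q$ with probability at most $e^{-b^2/2}$. Lemma 3 applies to $\pm U$ with $\nu=4d^2np$. It shows that $G$ satisfies condition 2 with probability $1-o(1)$ under $P$, hence also under $Q$, which makes $U$ stochastically larger. So $Q(\mathcal E)\ge1/2$ for large $b$.

Jensen's inequality and Lemma 3 give $\mathbb E_P(dQ/dP)^2\le\mathbb E_Pe^{2s(U-\mathbb E_PU)}=e^{O(p)}$. Cauchy–Schwarz now gives the first bound in (5).

**Probability under $G'$.** Let $\mathbf X\sim\mu_{G'}^{\otimes n}$. Call a pair *far* if its correlation under $\mu_{G'}$ is at most $1/n$.

*Case 1: a fitting copy has at most $2\varepsilon_1p$ far edges.* There are at most $(\chi n+1)^{dp}p^{4\varepsilon_1p}$ such graphs. By Lemma 3, outside an event of probability $e^{-\Omega(np)}$,

$$\log\mu_{G'}^{\otimes n}(\mathbf X)\le-n(\mathsf H(\mu_{G'})-\varepsilon_1p).$$

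Condition 2 then forces $\mu_{G''}^{\otimes n}(\mathbf X)/\mu_{G'}^{\otimes n}(\mathbf X)\ge e^{-2\varepsilon_1np}$. By Lemma 4 and Markov's inequality for the square root of this ratio, that has probability at most $e^{(\varepsilon_1-c_1\varepsilon)np}$. Since $\log p=O(n)$, the union bound is $e^{-\Omega(np)}$ for small $\varepsilon_1$.

*Case 2: a fitting copy has more far edges.* Then there is a matching of at least $\varepsilon_1p/(2d)$ far pairs with $\hat\rho_{uv}\ge t+\theta$. Put $\eta=n^{-1/4}$. Keep each pair independently with probability $\eta/(8\chi)$. Then discard a kept pair if its endpoints have total correlation above $\eta/2$ with the other kept pairs. By Markov's inequality, at least half of the kept pairs remain in expectation.

Hence there is a submatching $\mathcal M$ of size $m=\lfloor\varepsilon_1\eta p/(32d\chi)\rfloor$ in which each endpoint has total correlation at most $\eta$ with all other endpoints.

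Fix such an $\mathcal M$. Expand $\mathbb E\prod_{(u,v)\in\mathcal M}(1+tX_uX_v)$ and apply (F3). Each term corresponds to a family of disjoint cycles that alternate between pairs of $\mathcal M$ and correlation factors. The cycles using one pair of $\mathcal M$ have total weight at most $m/n$. Those using $j\ge2$ pairs have total weight at most $m\eta^j$. The expectation is thus at most $\exp(m/n+2m\eta^2)$.

Since $e^{\lambda X_uX_v}=(1+tX_uX_v)\cosh\lambda$, Markov's inequality gives

$$\mathbb P(\hat\rho_{uv}\ge t+\theta\text{ on all of }\mathcal M)\le\exp\big(-m(nI+\lambda b\sqrt n-1-2\sqrt n)\big).$$

There are at most $(ep^2/m)^m=\exp(m(\log p+O(\log n)))$ matchings of size $m$, and $nI\ge\log p-O(\sqrt n)$. For large $b$, the union bound is at most $e^{-m\sqrt n}=e^{-\Omega(pn^{1/4})}$. This proves (5).

**The decoder.** There are at most $p^{2dp}$ pairs of graphs, each giving one event $\mathcal E$. With $\lceil e^{3C_3p}\rceil$ layers, all their empirical frequencies are accurate to $e^{-C_3p}/5$ with probability $1-o(1)$. Return any graph in the class whose probabilities match all these frequencies to that accuracy. By (5), it is within distance $\varepsilon p$ of the truth. □

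### B.3 Learning hyperfinite graphs

*Proof of Theorem 3.* Newman and Sohler (2013) prove the following. For a hyperfinite class of bounded degree and $\varepsilon>0$, there are $R$ and $\eta>0$ such that two members on $p$ vertices, with $p$ large, are at distance at most $\varepsilon p$ whenever their distributions of rooted radius-$R$ balls are within $\eta$ in $\ell_1$.

By inclusion–exclusion, the ball frequencies are fixed linear combinations of finitely many numbers $\operatorname{inj}(F,G)/p$ (Lovász, 2012). Here $F$ is connected and $\operatorname{inj}$ counts injective homomorphisms. It suffices to estimate each such number to any fixed accuracy, and then return a member of the class that matches the estimates.

**An exact formula.** Choose continuous functions $f,g:\mathbb R\to[0,1]$ with $f=0$ on $(-\infty,t/2]$, $f=1$ on $[t,\infty)$, $g(0)=1$, and $g=0$ on $[\gamma,\infty)$. By (F1) and Lemma 2,

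$$\mathbf 1\{(u,v)\in E\}=f(\rho_{uv})\prod_{\substack{S\subseteq V\setminus\{u,v\}\\|S|\le d}}\Big(1-g(\psi(u,v|S))\prod_{w\in S}f(\rho_{uw})\Big). \tag{6}$$

At most $(2\chi/t+1)^d$ factors in the outer product differ from one. So only terms involving at most that many sets $S$ survive in its expansion.

Insert this truncated expansion for every edge of $F$, and group the terms by the set of vertices they involve. This gives

$$\operatorname{inj}(F,G)=\sum_{k\le k_1}\ \sum_{\mathbf v}\Phi_k(\mu_{\mathbf v}),$$

where $\mathbf v$ ranges over ordered $k$-tuples of distinct vertices and $\mu_{\mathbf v}$ is their marginal law. The integer $k_1$ and the continuous functions $\Phi_k$ do not depend on $G$ or $p$. Moreover, $\Phi_k$ vanishes unless the pairs with correlation above $t/2$ connect all $k$ coordinates.

**Polynomial approximation.** For a law $\mu$ on $\{-1,1\}^k$, let

$$T_k(\mu)=\sum_{\mathcal T}\prod_{(i,j)\in\mathcal T}(\mathbb E_\mu X_iX_j)^2,$$

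where $\mathcal T$ ranges over the spanning trees on $\{1,\dots,k\}$. This polynomial is at least $(t/2)^{2(k-1)}$ on the support of $\Phi_k$. So $\Phi_k/T_k$, extended by zero, is continuous on the simplex.

For any $\eta'>0$, the Weierstrass theorem gives a polynomial $P_k$ with $|\Phi_k-P_kT_k|\le\eta'T_k$. The susceptibility bound gives $\sum_{\mathbf v}T_k(\mu_{\mathbf v})\le k^{k}\chi^{k-1}p$. Replacing each $\Phi_k$ by $P_kT_k$ therefore changes $\operatorname{inj}(F,G)/p$ by $O(\eta')$.

**Estimation.** A monomial in the probabilities $\mu_{\mathbf v}(x)$ has an unbiased estimator that uses a separate sample for each factor; compare (Kong and Valiant, 2017). Let $n_0$ be the largest degree that occurs. Summing these estimators over all tuples gives a statistic of one layer that is invariant under relabeling and bounded by $O(p^{k_1})$. By Chebyshev's inequality, its average over $p^{2k_1}$ layers is within $o(p)$ of its mean with probability $1-o(1)$. □

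## C Necessary Conditions for Recovering the Shared Graph

**Theorem 4.** For every $\lambda>0$ there are positive constants $\chi_0,c_0,C,q_0$ with the following property. For all $p\ge q\ge q_0$ there are $G,G'\in\mathcal I_{p,q}(3,\chi_0)$ with $\operatorname{dist}(G,G')\ge c_0q$ and

$$\operatorname{TV}(P_G,P_{G'})\le e^{-c_0q}\qquad\text{for all }n\le n^*-C\sqrt{\log p}.$$

A decoder satisfying (3) with $r<c_0q/2$ distinguishes these two graphs. It therefore needs $K\operatorname{TV}(P_G,P_{G'})\ge1/3$. Taking $\varepsilon_0=c_0/3$ and $c=c_0/2$ gives the lower bound in Theorem 2, and $q=p$ gives Theorem 1(b).

The proof combines several known ideas. The parity gadget is due to Cai, Fürer and Immerman (1992), and O'Donnell et al. (2014) use parity systems to obtain graphs that are far from isomorphic. Hiding a message in a coset comes from wiretap coding (Ozarow and Wyner, 1984). Permanents appear in the second moments of permutation mixtures in (Han and Niles-Weed, 2024). Lemma 7 is a version of soft covering (Wyner, 1975; Cuff, 2016) for dependent codewords.

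### C.1 The graphs

**The code.** By Gallager (1963), there is $\delta_0>0$ with the following property. For every large $m_0$ divisible by six, there is a binary $m_0\times(m_0/2)$ matrix $B$, with three ones per row and six per column, such that every nonzero vector in $\ker B^{\mathsf T}$ has weight at least $\delta_0m_0$.

Restrict $B$ to one connected component of its row–column incidence graph. The result is an $m\times(m/2)$ matrix, again called $B$. Its transpose has a nonzero kernel, so $\delta_0m_0\le m\le m_0$. Let $\mathcal C=\{Bx\}\subseteq\mathbb F_2^m$. Identifying vectors with their supports, we have

$$|\mathcal C|\le2^{m/2},\qquad |J|\ge\delta_0m\quad\text{for all nonempty }J\in\mathcal C^\perp. \tag{7}$$

**The core.** Draw a circuit for $x\mapsto Bx$. Each input is distributed to its six destinations by a tree of copy nodes of degree three. Each output is computed by two XOR nodes in series and leaves on an output wire. Convert the circuit into a graph $\Gamma$ as follows, with a parameter $\ell\ge7$.

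- Replace each wire by two disjoint paths of length $\ell$, its *0-track* and its *1-track*.
- At a copy node, identify the ends of the three 0-tracks, and likewise those of the three 1-tracks.
- At an XOR node, add four *middle* vertices, indexed by the $\alpha\in\mathbb F_2^3$ with $\alpha_1+\alpha_2+\alpha_3=0$. Join $\alpha$ to the end of the $\alpha_i$-track of the $i$th incident wire, for $i=1,2,3$. These twelve edges form a *gadget*, which is a copy of $K_4$ with every edge subdivided.

The free ends of the two tracks of output $j$ are the *anchors* $a_j^0$ and $a_j^1$.

For $s\in\mathbb F_2^m$, form $G_s$ by attaching a new leaf to $a_j^{s_j}$ for every $j$, and adding isolated vertices to reach $p$ vertices in total. The nontrivial component is connected and has degree at most three. It has at most $\kappa m$ vertices, for some $\kappa=\kappa(\ell)\ge1$.

Given an input $x$, swap the two tracks of every wire that carries the value 1. In each gadget, translate $\alpha$ by the values on its three wires. This is an automorphism of $\Gamma$, and it shows that

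$$G_s\cong G_{s+Bx}. \tag{8}$$

A self-avoiding path has at most an absolute number $k_2$ of ways to pass through a gadget or a copy vertex. So at most $O(\ell k_2^j)$ paths from a given vertex traverse exactly $j$ full tracks. Choose $\ell$ with $k_2t^\ell\le1/2$. By (F2), both $\Gamma$ and all $G_s$ then have susceptibility at most some $\chi_0(\lambda)$.

**Lemma 5.** There are $b\in\mathbb F_2^m$ and $c_2=c_2(\ell)>0$ such that $\operatorname{dist}(G_0,G_b)\ge c_2m$.

*Proof.* A Hamming ball of radius $m/10$ has at most $2^{0.47m}$ points. By (7), some $b$ has distance more than $m/10$ from $\mathcal C$.

Since $\ell\ge7$, the gadgets are exactly the components formed by the edges that lie on 6-cycles. Their middle vertices are those of degree three within the gadget. Both can thus be recognized locally, without labels.

In $G_0$, let $Y$ consist of all 0-tracks, all middle vertices $000$, and all added leaves. It has three properties:

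1. Every edge outside the gadgets has both ends in $Y$ or neither.
2. $Y$ meets each gadget in exactly one middle vertex and its three neighbors.
3. $Y$ contains every degree-one vertex at distance $\ell+1$ from the nearest gadget.

Let $G'$ be any relabeling of $G_0$, and let $Y'$ be the image of $Y$. In $G_b$, set $x_i=1$ if $Y'$ contains the whole tree of 1-tracks of input $i$, and set $x_i=0$ otherwise.

Let $U_j$ be the part of $G_b$ consisting of the two gadgets of output $j$, the tracks between them, its output tracks and leaf, and the track trees of its three inputs. Call $j$ *clean* if no edge of $E(G_b)\Delta E(G')$ has an endpoint within $G_b$-distance $\ell+10$ of $U_j$. Each edge of the difference makes only $O_\ell(1)$ indices unclean.

If $j$ is clean, then $Y'$ has properties 1–3 on $U_j$ with respect to $G_b$. By properties 1 and 2, it selects exactly one track of each wire there. The selected values equal $x_i$ on the inputs and sum to zero at both XOR nodes. By properties 1 and 3, the selected output value is $b_j$. Hence $(Bx)_j=b_j$.

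More than $m/10$ indices must therefore be unclean, which proves the lemma. □

### C.2 Shuffling attenuates long parities

The *signature* of a vertex is the vector of its $n$ spins, an element of $\Omega=\{-1,1\}^n$. All integrals, densities and norms below refer to the uniform probability measure on $\Omega$ or its powers. Put

$$W(x,y)=\prod_{i=1}^n(1+tx_iy_i).$$

Summing out a leaf multiplies the weight in (1) by a constant. So the core signatures $\mathbf X=(X_v)_{v\in\Gamma}$ have law $\mu_\Gamma^{\otimes n}$ for every $s$. Given $\mathbf X$, the remaining $N=p-|V(\Gamma)|$ signatures are independent. The isolated vertices have density $1$, and leaf $j$ has density $h_j+(-1)^{s_j}f_j$, where

$$h_j=\tfrac12\big(W(X_{a_j^0},\cdot)+W(X_{a_j^1},\cdot)\big),\qquad f_j=\tfrac12\big(W(X_{a_j^0},\cdot)-W(X_{a_j^1},\cdot)\big).$$

Note that $\int h_j=1$, $\int f_j=0$ and $|f_j|\le h_j$.

Let $\operatorname{Sym}$ denote averaging over all permutations of the coordinates. After shuffling, the $N$ remaining signatures have conditional density

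$$g_s=\operatorname{Sym}\Big(\bigotimes_{j=1}^m\big(h_j+(-1)^{s_j}f_j\big)\otimes1^{\otimes(N-m)}\Big).$$

By (8), a layer of $G_b$ can be generated as follows. Choose $s$ uniformly in $b+\mathcal C$, draw $\mathbf X$ and then a sample from $g_s$, and shuffle all $p$ signatures. Averaging over the coset leaves only the dual words:

$$\frac1{|\mathcal C|}\sum_{s\in b+\mathcal C}g_s=\sum_{J\in\mathcal C^\perp}(-1)^{\sum_{j\in J}b_j}\,\hat g_J,\qquad \hat g_J=\operatorname{Sym}\Big(\bigotimes_{j\in J}f_j\otimes\bigotimes_{j\notin J}h_j\otimes1^{\otimes(N-m)}\Big).$$

The same holds with $0$ in place of $b$. The final shuffle cannot increase total variation, so

$$\operatorname{TV}(P_{G_0},P_{G_b})\le\mathbb E_{\mathbf X}\min\Big\{1,\sum_{\emptyset\ne J\in\mathcal C^\perp}\|\hat g_J\|_1\Big\}. \tag{9}$$

Define the *load* $\Lambda=\sum_jh_j$. The next lemma holds for every value of $\mathbf X$.

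**Lemma 6.** Let $N>m$ and $\tau>0$. Put $\sigma=\sqrt{(\tau+m)/(N-m)}$ and $e_j=\int_{\{\Lambda>\tau\}}h_j$. For every $J$,

$$\|\hat g_J\|_1\le\prod_{j\in J}(\sigma+2e_j).$$

*Proof.* Let $D=\{\Lambda\le\tau\}$. Split $f_j=f_j'+f_j''$, where $f_j'=f_j\mathbf 1_D-\int_Df_j$. Then $\int f_j'=0$ and $\|f_j''\|_1\le2e_j$. For every $i$,

$$\sum_j|\langle f_i',f_j'\rangle|\le\int_Dh_i\Lambda+m\le\tau+m. \tag{10}$$

Fix $J'\subseteq J$ of size $k$. On $N'=N-m+k$ coordinates, consider

$$R_{J'}(y)=\operatorname{Sym}\Big(\bigotimes_{j\in J'}f_j'\otimes1^{\otimes(N-m)}\Big)(y)=\mathbb E_\pi\prod_{j\in J'}f_j'(y_{\pi(j)}),$$

where $\pi:J'\to\{1,\dots,N'\}$ is a uniformly random injection.

Expand $\|R_{J'}\|_2^2$ using two independent injections. A term vanishes unless their images coincide, because each $f_j'$ has mean zero. Therefore

$$\|R_{J'}\|_2^2=\frac{\operatorname{per}\big(\langle f_i',f_j'\rangle\big)_{i,j\in J'}}{N'(N'-1)\cdots(N'-k+1)}\le\Big(\frac{\tau+m}{N-m}\Big)^k.$$

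The inequality uses (10) and the fact that a permanent is at most the product of its absolute row sums. Hence $\|R_{J'}\|_1\le\sigma^k$.

Now expand $\hat g_J$ according to the set $J'$ of factors in which $f_j'$ is chosen. In each term, first symmetrize over the coordinates of $J'$ and the $N-m$ constant coordinates. This does not change the full symmetrization. Since $\operatorname{Sym}$ is a contraction in $L^1$ and $\|h_j\|_1=1$, the term has norm at most $\sigma^{|J'|}\prod_{j\in J\setminus J'}2e_j$. Summing over $J'$ proves the lemma. □

### C.3 The load is spread out below the threshold

Fix the absolute constants

$$\zeta=4^{-1/\delta_0},\qquad\beta=\zeta^2/16,\qquad\xi=\delta_0\zeta/8,\qquad\alpha_0=\beta\xi/12.$$

Let $m_0$ be the largest multiple of six with $\kappa m_0\le\alpha_0q$. Then $m=\Theta_\lambda(q)$, $m\le\alpha_0p$, and the number $N-m$ of isolated vertices is at least $p/2$. Set $\tau=\beta p$ and

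$$F(\mathbf X)=\frac1m\int(\Lambda-\tau/2)_+.$$

**Lemma 7.** There are $C,c_3>0$, depending only on $\lambda$, such that $\mathbb P(F>\xi)\le e^{-c_3m}$ for all large $p$ and all $n\le n^*-C\sqrt{\log p}$.

*Proof.* **The mean.** Put $T=p/\log^2p$. We have $\Lambda=\frac12\sum_aW(X_a,\cdot)$, where $a$ ranges over the $2m$ anchors. Split $\Lambda=\Lambda'+\Lambda''$, where $\Lambda'$ keeps only the values $W\le T$ in each summand.

When $y$ has density $W(x,\cdot)$, the variable $\log W(x,y)$ is a sum of $n$ independent terms. Each has mean $I$ and variance at most $\lambda^2$. For large $p$, we have $\log T-nI\ge\frac12CI\sqrt{\log p}$. Chebyshev's inequality therefore gives

$$\frac1m\int\Lambda''\le\frac{4\lambda^2}{C^2I^3}\le\frac\xi4$$

for large $C$.

For two anchors $a$ and $a'$,

$$\mathbb E\langle W(X_a,\cdot),W(X_{a'},\cdot)\rangle=(1+t^2\rho_{aa'})^n.$$

This is at most $e$ when $\rho_{aa'}\le1/n$. For each $a$, there are at most $\chi_0n$ other choices of $a'$, including $a$ itself. For those, the inner product of the truncated kernels is at most $T$. Thus

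$$\mathbb E\int(\Lambda')^2\le\tfrac m2(2em+\chi_0nT).$$

Since $(\Lambda-\tau/2)_+\le\Lambda''+(\Lambda')^2/(2\tau)$, it follows that

$$\mathbb EF\le\frac\xi4+\frac{2em+\chi_0nT}{4\beta p}\le\frac\xi4+\frac\xi8+O\Big(\frac1{\log p}\Big)\le\frac\xi2.$$

**Concentration.** For $D\subseteq\Omega$, let $w_D(x)=\int_DW(x,\cdot)$. Then

$$F(\mathbf X)=\frac1{2m}\max_{D\subseteq\Omega}\Big(\sum_aw_D(X_a)-\tau\,2^{-n}|D|\Big). \tag{11}$$

Flipping coordinate $i$ of $x$ gives

$$w_D(x)-w_D(x^{(i)})=\mathbb E_{y\sim W(x,\cdot)}\big[\mathbf 1_D(y)\,S_i\big],\qquad S_i=\frac{2tx_iy_i}{1+tx_iy_i}.$$

Under this law, the $S_i$ are independent, with mean zero and variance $4\sinh^2\lambda$. Bessel's inequality and $\operatorname{Var}(\mathbf 1_D)\le1/4$ yield

$$\sum_{i=1}^n\big(w_D(x)-w_D(x^{(i)})\big)^2\le\sinh^2\lambda.$$

This bound does not depend on $n$. Apply it to a set $D$ that attains the maximum in (11) at $\mathbf X$. Only anchor spins affect $F$, so

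$$\sum_z\big(F(\mathbf X)-F(\mathbf X^{(z)})\big)_+^2\le\frac{\sinh^2\lambda}{2m}.$$

Lemma 3, applied to $\Gamma$ with deviation $\xi/2$, completes the proof. □

*Proof of Theorem 4.* The choice of constants gives $\sigma^2\le4\beta$, so $\sigma\le\zeta/2$. On $\{\Lambda>\tau\}$ we have $\Lambda\le2(\Lambda-\tau/2)$, so $\sum_je_j\le2mF$.

Suppose $F\le\xi$, and let $J\in\mathcal C^\perp$ be nonempty. By Lemma 6, the arithmetic–geometric mean inequality and (7),

$$\|\hat g_J\|_1\le\Big(\frac\zeta2+\frac{4m\xi}{|J|}\Big)^{|J|}\le\zeta^{|J|}\le4^{-m}.$$

There are at most $2^m$ sets $J$. Hence (9) and Lemma 7 give

$$\operatorname{TV}(P_{G_0},P_{G_b})\le2^{-m}+e^{-c_3m}.$$

Take $G=G_0$ and $G'=G_b$, with $b$ from Lemma 5. Since $m=\Theta_\lambda(q)$, both claims follow for small $c_0$ and large $q_0$. □
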